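# Robust Bayesian Inference with Deep Networks and Ordinary Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks with Gaussian or softmax likelihoods are regarded as sensitive to outliers, and the usual remedy is to change the likelihood or the divergence. In this paper, we prove that a prior over depth can make this unnecessary. We consider a random number of ReLU blocks with standard Gaussian weights, each reading the input and the current prediction, and we temper the likelihood by a power below $1/2$.

In classification, the posterior satisfies an oracle inequality in total variation under every data distribution. An $\varepsilon$-contamination of inputs and labels therefore adds only $O(\varepsilon)$ to the error, which is the optimal order. In regression with gated blocks, the Gaussian likelihood incurs an additional error of $O(\varepsilon\log(1/\varepsilon))$, however large the outliers are. This result assumes Gaussian inlier noise, one sufficiently spread input coordinate, and outliers independent of the inliers.

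For classification, we also obtain the $O(\varepsilon)$ term for near-optimal mean-field variational inference, with stronger tempering and a slower sampling term. In contrast, a network with one hidden layer and the same weight prior can fail under vanishing contamination.

## 1 Introduction

A basic requirement on a learning method is that a small fraction of bad data should cause only a small error (Huber [1964]). In supervised learning, both inputs and outputs may be corrupted, and the corrupted points may have a far more complicated structure than the function we wish to learn.

A common way to make Bayesian inference robust is to modify its data-fitting term. Ghosh and Basu [2016] used the $\beta$-divergence for this purpose, and Futami et al. [2018] brought the $\beta$- and $\gamma$-divergences to variational inference (VI) for deep networks. A central argument of the latter work is that the *influence function* of ordinary VI is unbounded for ReLU networks, in both regression and classification. Ghosh and Jana [2026] gave a related analysis for point estimation. However, an influence function describes an infinitesimal contamination of a fixed architecture. It does not determine the error under a positive fraction of outliers, or what happens when the posterior can enlarge the network.

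In this paper, we study these two questions. We show that, under a simple prior over depth, the tempered *ordinary* likelihood is robust to both input and output outliers. The dependence on the contamination level is optimal in classification and optimal up to $\log(1/\varepsilon)$ in regression. The posterior is not told $\varepsilon$. Moreover, the sampling term depends only on the size of a network that describes the *clean* data, even though the posterior may spend many more parameters on the outliers.

Existing oracle inequalities for tempered posteriors measure misspecification in the Kullback–Leibler (KL) divergence (Bhattacharya et al. [2019], Alquier and Ridgway [2020]), which a small contamination can make arbitrarily large. The $\rho$-posteriors of Baraud and Birgé [2020] and Khribch and Alquier [2026] satisfy Hellinger oracle inequalities, which bound the total variation error by $O(\sqrt\varepsilon)$. Bounds linear in $\varepsilon$ were obtained by Baraud [2024], and Chen [2023] applied related estimators to deep networks. These robust constructions replace the likelihood by pairwise tests between models. To our knowledge, comparable guarantees have not been proved for network posteriors with the usual likelihoods.

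Our proofs build on two earlier ideas. The first is that a good network cannot be improved much by appending a small one. Błasiok et al. [2023] used this to prove multicalibration of population loss minimizers. We need a finite-sample version that does not pay for the size of the fitted network. The second is that a rich model can set noisy points aside by memorizing them. This appears in mean-shift regression (She and Owen [2011]) and in the study of models fitted to noisy labels (Manoj and Srebro [2023], Harel et al. [2024], Madhow and Wang [2026]). We need a version whose cost does not depend on the values being memorized.

Finally, we show that the classification guarantee fails for networks with one hidden layer. All our results are statistical, and we do not claim that the posteriors can be computed efficiently.

## 2 Preliminaries

In this section, we fix the error criterion and the inference methods. Throughout, $C$ denotes a universal constant that may change from line to line, and $[t]_a=\max(-a,\min(a,t))$, applied coordinatewise.

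### 2.1 Contamination and Total Variation

We observe $N\ge3$ points $z_i=(x_i,y_i)$ with $x_i\in\mathbb R^d$. A function $f:\mathbb R^d\to\mathbb R^K$ defines

$$
p_f(\cdot|x)=\operatorname{softmax}f(x)\quad\text{(classification)},\qquad
p_f(\cdot|x)=\mathcal N(f(x),1)\quad\text{(regression, }K=1).
$$

For a distribution $P$ with input marginal $P_X$ and conditional density $p_*$, we measure the error by

$$
D_P(f)=\tfrac12\,\mathbb E_{x\sim P_X}\|p_f(\cdot|x)-p_*(\cdot|x)\|_1 .
$$

This is the total variation distance between $P$ and $P_X\otimes p_f$. In regression with true function $f_*$, it is equivalent up to constants to $\mathbb E\min(|f-f_*|,1)$.

If $Q=(1-\varepsilon)P+\varepsilon R$ for an arbitrary distribution $R$, the triangle inequality gives

$$
|D_Q(f)-D_P(f)|\le2\varepsilon. \tag{1}
$$

Two clean distributions at total variation distance $\varepsilon/(1-\varepsilon)$ can be contaminated into the same $Q$. Hence an error of order $\varepsilon$ is unavoidable for any method (Chen et al. [2018]).

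### 2.2 Tempered Posteriors and Variational Methods

For a prior $\Pi$ and $\eta>0$, let

$$
L(f)=-\eta\sum_i\log p_f(y_i|x_i),\qquad Z=\int e^{-L}d\Pi,\qquad \Pi_N=e^{-L}\Pi/Z .
$$

We write $\langle\cdot\rangle_\nu$ for the average over $f\sim\nu$. By convexity, a bound on $\langle D_P\rangle_\nu$ also bounds the error of the predictive distribution $\langle p_f\rangle_\nu$. In regression, $\Pi_N$ is the exact Bayes posterior for a Gaussian likelihood with variance $1/\eta$.

Ordinary VI minimizes

$$
F(q)=D_{\rm KL}(q\|\Pi)+\langle L\rangle_q
$$

over a tractable family, where the divergence is taken over architectures and weights. Our family $\mathcal Q$ consists of the distributions that select one architecture and have independent Gaussian weights.

## 3 A Prior over Networks of Random Depth

In this section, we define the prior and state the property that makes it robust.

A *block* $b$ is a fully connected ReLU network with a linear output layer. Under the block prior $\pi$, the number of hidden layers and the width of each are independent, each taking the value $j\ge1$ with probability $2^{-j}$. All weights and biases are independent $\mathcal N(0,1)$.

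Let $\bar x=[x]_N$. Appending a block $b$ to a function $f$ gives a new function $f\star b$. In classification,

$$
(f\star b)(x)=b\big(\bar x,[\log p_f(\cdot|x)]_N\big).
$$

In regression, the block reads $(\bar x,[f(x)]_N)$ and has two outputs $b_1,b_2$. We set

$$
(f\star b)(x)=\gamma f(x)+b_2,\qquad \gamma=\min(1,\max(0,b_1)).
$$

Feeding the input to every block follows Duvenaud et al. [2014], and $\gamma$ is a hard version of the carry gate of Srivastava et al. [2015]. Only what a block reads is clipped. The network outputs and the observed responses are not.

The prior $\Pi$ is the law of $0\star b^{(1)}\star\cdots\star b^{(J)}$, where $\Pr(J=j)=2^{-j}$ for $j\ge1$ and the blocks are drawn independently from $\pi$. Thus the prior cost of one more block does not depend on the network that precedes it. This gives the following lemma, proved in Appendix A.

**Lemma 1** *Fix any finite data set. Let $\Psi$ be measurable, and suppose that for every $f$ there is a distribution $q_f$ over blocks with*

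$$
D_{\rm KL}(q_f\|\pi)+\mathbb E_{b\sim q_f}L(f\star b)\le\Psi(f).
$$

*Then $Z\ge\frac12\int e^{-\Psi}d\Pi$.*

A *reference network* $f_0$ is a fully connected ReLU network, evaluated at $\bar x$, with all parameters in $[-2,2]$. If it has $s$ parameters and $\ell\ge1$ affine layers, we define its complexity as

$$
\kappa=\kappa(f_0)=K^2s\,\ell\,(\log N)^{c},
$$

where $c\ge2$ is a sufficiently large universal constant. The prior does not depend on $f_0$.

## 4 Robustness Analysis

In this section, we state our results. Table 1 summarizes the upper bounds.

Table 1: Error bounds with ordinary likelihoods, apart from the approximation error of $f_0$.

| Task and method | Tempering | Outliers | Contamination term | Sampling term |
|---|---|---|---|---|
| Classification, posterior | fixed $\eta<1/2$ | i.i.d., any distribution | $\varepsilon$ | $\sqrt{\kappa/N}$ |
| Regression, posterior (Theorem 2's assumptions) | fixed $\eta<1/2$ | arbitrary, independent of inliers | $\varepsilon\log(e/\varepsilon)$ | $\sqrt{\kappa/N}$ |
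| Classification, VI | $\eta=N^{-1/3}$ | chosen after seeing the data | $\varepsilon$ | $\sqrt\kappa\,N^{-1/3}$ |

### 4.1 Classification

Although the posterior is built from the cross-entropy, it competes with every reference network in total variation. The proof is given in Appendix C.

**Theorem 1** *Let the data be i.i.d. from any distribution $Q$ on $\mathbb R^d\times\{1,\dots,K\}$, and let $0<\eta<1/2$. For every reference network $f_0$,*

$$
\mathbb E\langle D_Q\rangle_{\Pi_N}\le\frac{C}{1-2\eta}\left(D_Q(f_0)+\sqrt{\frac{\kappa}{\eta N}}\right).
$$

*In particular, if $Q=(1-\varepsilon)P+\varepsilon R$, then*

$$
\mathbb E\langle D_P\rangle_{\Pi_N}\le\frac{C}{1-2\eta}\left(\varepsilon+D_P(f_0)+\sqrt{\frac{\kappa}{\eta N}}\right).
$$

For example, suppose that the clean data follow a logistic model on $[-N,N]^d$ with coefficients in $[-2,2]$. For fixed $\eta$, the error is $O(\varepsilon+\sqrt{d(\log N)^c/N})$ under every input distribution and every $R$. No approximation of $R$ enters the bound.

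The reason is that one more block can move the logits a distance $\delta$ toward those of $f_0$. This gains about $\delta D_P(f)$ per inlier and loses at most $O(\delta)$ per outlier. The posterior therefore cannot favor networks with $D_P(f)\gg\varepsilon$. The main work is to justify this without a uniform law of large numbers for the networks that the posterior selects.

### 4.2 Regression

For the Gaussian likelihood, a move of size $\delta$ can cost an unbounded amount at a single outlier. Nevertheless, we have the following result, proved in Appendix D. Let $\psi(t)=t\log(e/t)$, with $\psi(0)=0$.

**Theorem 2** *Let $k=\varepsilon N$ of the data points be arbitrary fixed elements of $\mathbb R^d\times\mathbb R$. Let the others be i.i.d. from a distribution $P$ under which $y=f_*(x)+\xi$, where $|f_*|\le N/2$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Assume that the first coordinate of $\bar x$ lies in any given interval of length $N^{-4}$ with probability at most $1/N$. Then, for $0<\eta<1/2$ and every reference network $f_0$,*

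$$
\mathbb E\langle D_P\rangle_{\Pi_N}\le\frac{C}{\eta(1-2\eta)}\left(\psi(\varepsilon)+\|f_0-f_*\|_{L^2(P_X)}+\sqrt{\frac{\kappa}{N}}\right).
$$

By conditioning and concavity of $\psi$, the bound also holds for samples from $(1-\varepsilon)P+\varepsilon R$. It is uniform over the positions and magnitudes of the outliers. Thus a least-squares posterior tolerates a small constant fraction of arbitrary outliers.

The idea is that, wherever a small move toward $f_0$ would be expensive, a large move in the opposite direction improves the fit. That improvement pays for recording the location in the network.

Some condition on the inputs is necessary. If all inputs coincide, a single outlier at the same input drives the posterior to infinity as its response grows. Note also that the theorem concerns posterior draws and the predictive distribution. It does not control the posterior mean of $f$, since a draw may be very large on a small set.

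### 4.3 Variational Inference

In classification, the linear dependence on $\varepsilon$ survives both the mean-field approximation and a stronger adversary. The proof is given in Appendix E.

**Theorem 3** *Draw $N$ points i.i.d. from any distribution $P$ on $\mathbb R^d\times\{1,\dots,K\}$, and let an adversary who sees them replace at most $\varepsilon N$ of them. Let $0<\eta\le1/4$, and let $\hat q\in\mathcal Q$ be a measurable choice with $F(\hat q)\le\inf_{\mathcal Q}F+1$. For every reference network $f_0$,*

$$
\mathbb E\langle D_P\rangle_{\hat q}\le C\left(\varepsilon+D_P(f_0)+\eta\log N+\sqrt{\frac{\kappa}{\eta N}}\right).
$$

For $N\ge64$, the choice $\eta=N^{-1/3}$ gives the last row of Table 1 without knowledge of $\varepsilon$ or $f_0$.

### 4.4 Networks with One Hidden Layer

Tempering and bounded inputs alone do not explain these results. Consider binary classification with the logit

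$$
f(x)=a_0+\sum_{j=1}^{w}a_j(v_j^\top x+c_j)_+,
$$

where the width and the parameters have the same priors as in Section 3. The following theorem is proved in Appendix F.

**Theorem 4** *Fix $0<\eta<1/2$. There are distributions $P_N,R_N$ on $[0,2]^2\times\{0,1\}$ with the following property. Let the data be i.i.d. from $(1-\varepsilon_N)P_N+\varepsilon_NR_N$, where $\varepsilon_N=N^{-1/40}$. Then the one-hidden-layer posterior mass of $\{D_{P_N}\le1/100\}$ tends to zero in probability, whereas the prior of Section 3 gives $\mathbb E\langle D_{P_N}\rangle_{\Pi_N}=O(\varepsilon_N)$.*

The clean distribution in this example is represented exactly by a network with one hidden layer.

## 5 Conclusions

In this work, we showed that a prior over depth can supply the robustness usually sought from a robust divergence. With tempered ordinary likelihoods, contamination costs $O(\varepsilon)$ in classification and, under the assumptions of Theorem 2, $O(\varepsilon\log(1/\varepsilon))$ in regression. The common mechanism is that a correction can be appended to any network at a cost independent of that network.

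Several questions remain open. We do not know whether $\eta<1/2$ is necessary, whether the logarithm in Theorem 2 is sharp, or whether VI can attain the sampling term of Theorem 1. For regression, we have treated neither VI nor outliers that depend on the inliers.

## A Properties of the prior

Since $D_P\le1$, Theorems 1–3 are trivial unless $\kappa\le N$ and $N$ exceeds a universal constant. We assume both from now on, so that $s,\ell,d,K\le N$.

### A.1 Proof of Lemma 1

Conditionally on $J\ge2$, which has probability $1/2$, a draw from $\Pi$ has the law of $f\star b$ with $(f,b)\sim\Pi\otimes\pi$. Hence

$$
Z\ge\tfrac12\iint e^{-L(f\star b)}\,\pi(db)\,\Pi(df).
$$

By Jensen's inequality under $q_f$, the inner integral is at least $e^{-\Psi(f)}$. ∎

### A.2 Perturbation of weights

**Lemma 2** *Consider a fully connected ReLU network with $S$ parameters in $[-2,2]$, whose $n$ affine layers have input widths $w_0,\dots,w_{n-1}$. Let its inputs be bounded by $M\ge1$, and put $\Gamma=M\prod_{l<n}4(w_l+1)$. For $0<\tau\le1/2$ and $t=\tau/(4S\Gamma)$, add to each parameter independent noise that is either uniform on $[-t,t]$ or $\mathcal N(0,t^2)$.*

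*Then the largest change of any pre-activation or output, over all inputs, is at most $\tau$. This holds surely for uniform noise and in expectation for Gaussian noise. The KL cost under $\pi$ of these layers and their weights is at most $CS\log(S\Gamma/\tau)$.*

*Proof.* Let $T$ be the largest absolute perturbation. Let $a_l\ge1$ bound the perturbed activations in layer $l$, and let $e_l$ bound the errors. We may take

$$
a_{l+1}=(2+T)(w_l+1)a_l,\qquad e_{l+1}=2w_le_l+T(w_l+1)a_l .
$$

Thus every error is at most $T(1+T)^n\Gamma$. Since $nt\le1$, this is at most $3t\Gamma$ for uniform noise. For Gaussian noise, its mean is at most $tS\Gamma\,\mathbb E[|\xi|e^{|\xi|}]\le4tS\Gamma$, where $\xi\sim\mathcal N(0,1)$.

The architecture costs $O(S)$, and each parameter costs at most $\log(1/t)+C$. ∎

We call a network *small* if it has $(\log N)^{O(1)}$ parameters, all in $[-2,2]$. Copying a signal, clipping it, and adding or multiplying by a constant of size $N^{O(1)}$ can be done with constant width and depth $O(\log N)$. For this, we use $t=t_+-(-t)_+$ and repeated doubling.

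## B Influence of one observation

Let $p_*$ be a positive conditional density. For $z=(x,y)$, let

$$
r=r_f(z)=\frac{p_f(y|x)}{p_*(y|x)},\qquad H(f)=\mathbb E_z(\sqrt r-1)^2,
$$

where $y\sim p_*(\cdot|x)$ in the expectation. With $D$ denoting the corresponding total variation error,

$$
\mathbb E_y r=1,\qquad \mathbb E_z|r-1|=2D,\qquad \mathbb E_z\sqrt r=1-H/2,\qquad H\le2D .
$$

For a probability measure $\nu$ over $f$, let $\nu^z\propto r^\eta\nu$ be its update by $z$.

**Lemma 3** *If $0<\eta\le1/2$ and $|G(f,z)|\le1$, then*

$$
\big|\langle G\rangle_{\nu^z}-\langle G\rangle_\nu-\eta\operatorname{Cov}_\nu(r,G)\big|\le4\langle(\sqrt r-1)^2\rangle_\nu .
$$

*In particular, if $G$ does not depend on $y$, then*

$$
\big|\mathbb E_z\langle G\rangle_{\nu^z}-\mathbb E_z\langle G\rangle_\nu\big|\le4\langle H\rangle_\nu. \tag{2}
$$

*Proof.* Put $W=\langle r^\eta\rangle_\nu$ and $\Delta=\langle G\rangle_{\nu^z}-\langle G\rangle_\nu$. We have

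$$
W\Delta=\operatorname{Cov}_\nu(r^\eta,G),\qquad \Delta=\big\langle(r^\eta-1)(G-\langle G\rangle_{\nu^z})\big\rangle_\nu .
$$

Therefore

$$
|\Delta-\operatorname{Cov}_\nu(r^\eta,G)|=|1-W||\Delta|\le2\langle|r^\eta-1|\rangle_\nu^2\le2\langle(\sqrt r-1)^2\rangle_\nu .
$$

Next, write $\sqrt r=1+v$ and $a=2\eta$. Bernoulli's inequality gives

$$
1+av\ \ge\ (1+v)^a\ \ge\ \frac{1+v}{1+(1-a)v}\ \ge\ 1+av-(1-a)v^2 .
$$

Since $\eta(r-1)=av+av^2/2$, it follows that $0\le\eta(r-1)-(r^\eta-1)\le v^2$. Replacing $r^\eta$ by $\eta r$ thus changes the covariance by at most $2\langle v^2\rangle_\nu$. This proves the first claim.

If $G$ does not depend on $y$, then $\mathbb E_y\operatorname{Cov}_\nu(r,G)=0$, which gives (2). ∎

## C Proof of Theorem 1

Write $p_0=p_{f_0}$, $D=D_Q$, and $\alpha=D(f_0)$, and let $p_*$ be the conditional distribution under $Q$. We may assume $p_*>0$. Indeed, for fixed $N$ both sides of the theorem are continuous in $Q$ under total variation, so we can add uniform label noise and let its rate tend to zero.

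### C.1 The correction block

For $0<\delta\le1$, define

$$
g_f=\frac1\delta\Big[\log\frac{p_0}{p_f}\Big]_\delta,\qquad m_f(x)=\sum_yp_f(y|x)g_f(x,y),\qquad \tilde p_f\propto p_fe^{\delta g_f},
$$

where $\tilde p_f$ is normalized over $y$. Since $|g_f|\le1$, Hoeffding's lemma gives

$$
\delta(g_f-m_f)-\delta^2/2\ \le\ \log(\tilde p_f/p_f)\ \le\ 2\delta. \tag{3}
$$

Where $|g_f|=1$, we have $(p_0-p_f)g_f=|p_0-p_f|$. Elsewhere this product is nonnegative, and $|p_0-p_f|\le\delta(p_0+p_f)$. Thus $\sum_y(p_0-p_f)g_f\ge\|p_0-p_f\|_1-2\delta$. Using the triangle inequality twice, we obtain

$$
\mathbb E_z(g_f-m_f)\ge2D(f)-4\alpha-2\delta. \tag{4}
$$

**Lemma 4** *Let $1/N\le\lambda\le1-1/N$ and $p'_f=(1-\lambda)\tilde p_f+\lambda p_0$. There is a block distribution $q_b$, with one architecture and independent Gaussian weights, such that $D_{\rm KL}(q_b\|\pi)\le C\kappa$ and, for all $f,x,y$,*

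$$
\mathbb E_{b\sim q_b}\log p_{f\star b}(y|x)\ge\log p'_f(y|x)-C/N .
$$

*Proof.* The block receives $a=\max(\log p_f,-N)$. Consider the ideal output

$$
\log\big((1-\lambda)\operatorname{softmax}(a+[\log p_0-a]_\delta)+\lambda p_0\big). \tag{5}
$$

The map $a\mapsto a+[\log p_0-a]_\delta$ is nondecreasing. Hence the floor at $-N$ decreases no softmax numerator, and it multiplies the denominator by at most $1+Ke^{2-N}$. The normalized logits (5) are therefore at least $\log p_f'-C/N$.

Given $f_0(x)$ and $a$, computing (5) requires only affine maps, clipping, and the function $\zeta(t)=\log(1+e^t)$. Each log-sum-exp is evaluated along a binary tree using $\log(e^u+e^v)=u+\zeta(v-u)$, which is 1-Lipschitz in the supremum norm.

A small network approximates $\zeta(t)=t_++\log(1+e^{-|t|})$ within $N^{-2}$ on all of $\mathbb R$, as follows.

1. Truncate $|t|$ at $3\log N$.
2. Approximate $e^{-|t|}$ by $(1-2^{-j}|t|)^{2^j}$, using $j=O(\log N)$ squarings.
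3. Use $O(\log N)$ terms of the Taylor series of $\log(1+v)$ about $v=1/2$, which converges geometrically on $[0,1]$.

It suffices to compute each product within $N^{-C}$. By Proposition 3 of Yarotsky [2017], the product on $[-1,1]^2$ is approximated within $\tau$ by a ReLU network with $O(\log(1/\tau))$ units, and the weights of that construction are bounded.

The resulting block approximates (5) within $C/N$. It has at most $K^2s(\log N)^{O(1)}$ parameters and $\log\Gamma\le\ell(\log N)^{O(1)}$. Apply Lemma 2 with Gaussian noise and $\tau=1/N$, and use that log-softmax is 2-Lipschitz in the supremum norm. ∎

### C.2 Comparison for one observation

Take $\delta=\sqrt{\kappa/(\eta N)}$. We may assume $\delta\le1/16$, and we set $\lambda=8\delta$. Let $\tilde r=\tilde p_f/p_*$ and $r'=p'_f/p_*$. Fix any probability measure $\nu$, and abbreviate $\langle\cdot\rangle=\langle\cdot\rangle_\nu$.

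First, we compare $r$ with $\tilde r$. By Jensen's inequality and (3),

$$
\log\frac{\langle\tilde r^\eta\rangle}{\langle r^\eta\rangle}\ge\eta\delta\langle g-m\rangle_{\nu^z}-\eta\delta^2/2 .
$$

Apply Lemma 3 to $g$ and (2) to $m$. Using $\mathbb E_z|\operatorname{Cov}_\nu(r,g)|\le2\mathbb E_z\langle|r-1|\rangle=4\langle D\rangle$ and (4), we get

$$
\mathbb E_z\log\frac{\langle\tilde r^\eta\rangle}{\langle r^\eta\rangle}\ge\eta\delta\big((2-4\eta)\langle D\rangle-8\langle H\rangle-4\alpha-3\delta\big). \tag{6}
$$

Second, we show that mixing with $p_0$ recovers the term in $H$. Put $\rho=\langle\tilde r^\eta\rangle^{1/\eta}$, $\rho'=\langle r'^\eta\rangle^{1/\eta}$, and $w=\min(1,p_0/p_*)$, so that $\mathbb E_zw=1-\alpha$. The reverse Minkowski inequality gives $\rho'\ge(1-\lambda)\rho+\lambda w$. By concavity of the logarithm,

$$
\begin{aligned}
\log(\rho'/\rho)&\ge w\log(1-\lambda+\lambda/\rho)+(1-w)\log(1-\lambda)\\
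&\ge-\lambda w\log\rho-2\lambda(1-w)\\
&\ge2\lambda(1-\sqrt\rho)-4\lambda(1-w).
\end{aligned}
$$

The last step uses $-\log\rho\ge2(1-\sqrt\rho)$. Since $\eta\le1/2$, we have $\sqrt\rho\le\langle\sqrt{\tilde r}\rangle\le e^\delta\langle\sqrt r\rangle$. Thus $\mathbb E_z\sqrt\rho\le1-\langle H\rangle/2+2\delta$, and

$$
\mathbb E_z\log\frac{\langle r'^\eta\rangle}{\langle\tilde r^\eta\rangle}\ge8\eta\delta\big(\langle H\rangle-4\alpha-4\delta\big). \tag{7}
$$

Third, let $t=\eta\delta(1-2\eta)/9$. By $e^{tD}\le1+2tD$, (2), and $H\le2D$,

$$
\mathbb E_z\log\langle e^{tD}\rangle_{\nu^z}\le18t\langle D\rangle=\eta\delta(2-4\eta)\langle D\rangle .
$$

Combining this with (6) and (7), we conclude that, for every $\nu$,

$$
\mathbb E_z\log\frac{\langle r^\eta e^{tD}\rangle}{\langle r'^\eta\rangle}\le36\eta\delta(\alpha+\delta). \tag{8}
$$

### C.3 Comparison for the whole sample

We replace one factor at a time, as in Lindeberg's method (Chatterjee [2006]). For $0\le j\le N$, let

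$$
Z_j=\int\prod_{i\le j}p'_f(y_i|x_i)^\eta\prod_{i>j}\big(p_f(y_i|x_i)^\eta e^{tD(f)}\big)\,\Pi(df).
$$

Each $\log Z_j$ is bounded for fixed $N$, because $\Pi$ gives positive mass to a uniformly bounded set of functions. The factors with $i\ne j$ define a measure $\nu$ that is independent of $z_j$. Hence (8) bounds $\mathbb E\log(Z_{j-1}/Z_j)$.

Lemmas 1 and 4 give $Z_N\le e^{C\kappa}Z$. Therefore

$$
Nt\,\mathbb E\langle D\rangle_{\Pi_N}\le\mathbb E\log\langle e^{NtD}\rangle_{\Pi_N}=\mathbb E\log\frac{Z_0}{Z}\le C\kappa+36N\eta\delta(\alpha+\delta).
$$

Substituting $t$ and $\delta$ proves the first claim. The second follows from (1). ∎

## D Proof of Theorem 2

Replace $f_0$ by $[f_0]_{N/2}$. This appends a small network and does not increase the approximation error. We also drop additive constants, so that $L(f)=\frac\eta2\sum_i(y_i-f(x_i))^2$.

### D.1 Separation by hashing

The randomness introduced here is used only in the analysis. Lay a grid of mesh $N^{-4}$, with a uniformly random offset, over the first coordinate of $\bar x$. Let $j(x)\in\{0,\dots,3N^5\}$ be the index of the cell containing that coordinate. Let $V$ be the set of $x$ for which that coordinate is within $N^{-8}$ of a grid point.

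Take a prime $\mathsf p\in(3N^5,6N^5)$ and independent uniform residues $\mathsf a\ne0$ and $\mathsf b$. Define the *bucket* of $x$ by

$$
\iota(x)=1+\big(((\mathsf a\,j(x)+\mathsf b)\bmod\mathsf p)\bmod N\big).
$$

Two different cells share a bucket with probability at most $1/N$ (Carter and Wegman [1979]). Let $U$ be the set of inputs that share a bucket with an outlier. The assumption on $P_X$ gives $\mathbb EP_X(U)\le2k/N$. Also, any fixed point belongs to $V$ with probability at most $2N^{-4}$.

We now count the inliers that fall in $U$ as outliers. The new number of outliers $k'$ satisfies $\mathbb Ek'\le3k$. Condition on the hash, on the indices and values of these points, and on no data point lying in $V$. The remaining inliers are then i.i.d. from $P'=P(\cdot\mid x\notin U\cup V)$, and

$$
D_P\le D_{P'}+P_X(U\cup V).
$$

The event that $P_X(U\cup V)>1/2$, or $k'>N/2$, or some data point lies in $V$ has probability $O(\varepsilon+N^{-3})$. Outside it, the $L^2$ approximation error grows by at most a factor $\sqrt2$. Finally, $\mathbb E\psi(k'/N)\le3\psi(\varepsilon)$ by concavity.

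It therefore suffices to prove the theorem in the following situation, for which we return to the original notation. The hash is fixed, there are $k=\varepsilon N\le N/2$ outliers, none of them lies in $V$, and $P_X(U\cup V)=0$. Put

$$
m=N-k,\qquad \alpha=\|f_0-f_*\|_{L^2(P_X)},\qquad \delta=\varepsilon+\sqrt{\kappa/N}.
$$

We may assume $\alpha,\delta\le1$ and $1-2\eta\ge N^{-1/2}$, since otherwise the bound is trivial.

### D.2 The switch block

Let $g_f(x)=[f_0(x)-[f(x)]_N]_\delta/\delta$. Since $|f_0|\le N/2$, this equals $[f_0(x)-f(x)]_\delta/\delta$.

Residuals at outliers are unbounded, so an approximate implementation of a correction is not sufficient. The next lemma gives an implementation whose mean is known exactly.

**Lemma 5** *Fix $f$. Let $\phi$ be $f_0$ or $g_f$, let $a,a'\in[-1,1]$, and let $\gamma_0\in\{0,1\}$. A block can be drawn in two rounds as follows. The first round determines a function $\hat\phi$. Any set $S\subseteq\{1,\dots,N\}$ may then be chosen as a measurable function of the first round. Put $a(x)=a'$ if $\iota(x)\in S$, and $a(x)=a$ otherwise. After the second round:*

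1. *For $x\notin V$, $\ \mathbb E[b_2\mid\text{first round}]=a(x)\hat\phi(x)$, and $|b_2-a(x)\phi(x)|\le N^{-2}$ surely.*
2. *For $x\notin V$, the gate equals $1$ if $\iota(x)\in S$, and $\gamma_0$ otherwise.*
3. *The law $q_f$ of the block satisfies $D_{\rm KL}(q_f\|\pi)\le C\kappa+C_0N\,\mathbb E\psi(|S|/N)$, with $C_0$ universal.*

*Proof.* We use two elementary constructions.

First, let $t\in[0,N^{O(1)}]$ be at distance at least $N^{-4}$ from the integers. A small network computes the binary digits of $\lfloor t\rfloor$ exactly. Going down from the highest position $i$, it forms the digit $\min(1,(N^4(t-2^i))_+)$ and subtracts $2^i$ times this digit from $t$. Applied to $t+1/2$, it recovers an integer from any approximation within $1/4$.

Second, a Boolean circuit of size $(\log N)^{O(1)}$ is a small network, because $\mathrm{NAND}(u,v)=1-(u+v-1)_+$.

The block consists of three stages, joined at hidden layers. Storing several items in one weight and decoding them afterwards is in the spirit of Vardi et al. [2022].

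*Stage 1* computes the units $v=2N+\phi$, $v'=2N$, and, for $x\notin V$, $\iota(x)$. It has at most $s(\log N)^{O(1)}$ parameters and $\log\Gamma\le\ell(\log N)^{O(1)}$.

*Stage 2* stores $S$. List its elements as $i_1<\dots<i_r$, and put $i_0=0$. Encode each gap $n=i_j-i_{j-1}$ by a self-delimiting word of length at most $2\log_2n+1$. By concavity, the total length is $O(B)$, where $B=N\psi(r/N)$.

Cut this string between words into $T=O(1+B/\log N)$ pieces of length $O(\log N)$. For a piece encoding $i_{u+1},\dots,i_{u'}$, form a record consisting of $i_u$, the piece, and its length. This record is a nonnegative integer of size $N^{O(1)}$. Assign it to all $\iota\in(i_u,i_{u'}]$, and assign an empty record to all $\iota>i_r$.

The map from $\iota$ to its record is a step function with at most $T$ jumps. One layer of $O(T)$ ramps, each flat within $1/4$ of every integer, computes it scaled down by $N^{O(1)}$. Then $O(\log N)$ doubling layers of constant width restore the scale. The units $v,v',\iota$ are copied through all layers with weight one. This stage has $O(T+\log N)$ parameters and $\Gamma=N^{O(1)}$.

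*Stage 3* is a small network that does not depend on $S$. While copying $v$ and $v'$, it decodes $\chi=\mathbf 1\{\iota\in S\}$ from $\iota$ and the record, and forms the unit $h=(10N(1-2\chi))_+$. After one more hidden layer, it outputs

$$
b_1=2-(1-\gamma_0)h,\qquad b_2=a(v-v')+(a'-a)\big((v-h)_+-(v'-h)_+\big).
$$

Now apply Lemma 2 to each stage separately, with uniform noise and $\tau=N^{-4}$. The first round draws Stage 1, and $\hat\phi$ is the realized value of $v-v'$ at its end. The three KL costs are $O(\kappa)$, $O(B+\log^2N)$, and $O(\kappa)$. The chain rule gives claim 3.

Each stage is within $\tau$ of its ideal function at its realized input. The ideal lookup and decoder are unaffected by errors below $1/4$. Thus $h=0$ exactly if $\iota(x)\in S$, and $h\ge9N$ otherwise. This gives claim 2 and the error bound in claim 1.

It remains to compute the mean. Every copy of $v$ or $v'$ has a positive pre-activation, and its incoming noise is centered and independent of the earlier layers. Hence copying preserves the conditional mean. If $\iota(x)\in S$, then $h=0$ and the units $(v-h)_+$ and $(v'-h)_+$ are copies of this kind. Otherwise they are exactly zero. The output layer is linear with centered independent noise, so the mean of $b_2$ is $a(x)\hat\phi(x)$. ∎

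### D.3 Bound on the Hellinger distance

Use Lemma 5 with $\phi=f_0$, $a=1$, $a'=0$, and $\gamma_0=0$, and let $S$ contain all buckets of outliers. At an inlier, $f\star b$ is within $N^{-2}$ of $f_0$. At an outlier, it equals $f$ plus a centered error of size at most $N^{-2}$. The expected loss there grows by at most $N^{-4}$, whatever the residual is.

Let $L_{\rm out}$ be the part of $L$ due to the outliers, and let $\mu\propto e^{-L_{\rm out}}\Pi$. This probability measure does not depend on the inliers. Apply Lemma 1 with

$$
\Psi(f)=L_{\rm out}(f)+\frac\eta2\sum_{\text{inliers}}\big(|y_i-f_0(x_i)|+N^{-2}\big)^2+C\kappa+C_0N\psi(\varepsilon).
$$

Dividing by $\int e^{-L_{\rm out}}d\Pi$ and taking expected logarithms gives

$$
\mathbb E\log\int\prod_{\text{inliers}}r_f(z_i)^\eta\,\mu(df)\ge-C\big(\kappa+N\psi(\varepsilon)+N\alpha^2\big).
$$

On the other hand, $r^\eta\le1+2\eta(\sqrt r-1)$ implies $\mathbb E_zr^\eta\le e^{-\eta H}$. Hence

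$$
\mathbb E\log\int e^{\eta mH(f)}\prod_{\text{inliers}}r_f(z_i)^\eta\,\mu(df)\le0 .
$$

Subtracting and using Jensen's inequality, we obtain

$$
\mathbb E\langle H\rangle_{\Pi_N}\le\frac C\eta\Big(\psi(\varepsilon)+\alpha^2+\frac\kappa N\Big). \tag{9}
$$

Alone, (9) bounds the total variation error only by the square root of its right-hand side. The next two steps remove this loss.

### D.4 Bound at the training inputs

Add one fresh inlier to the data, keeping the prior unchanged. In this subsection, $L$ and $\langle\cdot\rangle$ refer to the posterior given the $m+1$ inliers and the $k$ outliers.

Use Lemma 5 with $\phi=g_f$, $a=\delta$, $a'=-1$, and $\gamma_0=1$. For a bucket $j$ containing $k_j\ge1$ outliers, define

$$
A_j=\sum_{i:\ \iota(x_i)=j}(y_i-f(x_i))\,\hat\phi(x_i).
$$

After the first round, choose

$$
S=\{j:A_j<-\omega k_j\},\qquad \omega=2+\frac{2C_0}{\eta}\log\frac1\delta .
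$$

Since $\psi(t)\le2t\log(1/\delta)+\delta^2$, the KL cost is at most

$$
C\kappa+C_0N\delta^2+2C_0\log(1/\delta)\,\mathbb E|S|.
$$

Condition on the first round. For $j\in S$, the expected change of the loss in bucket $j$ is at most

$$
\eta(A_j+2k_j)\le-2C_0\log(1/\delta),
$$

which pays for the inclusion of $j$ in $S$. For $j\notin S$, it is at most

$$
\eta(-\delta A_j+2\delta^2k_j)\le C\delta k_j\log(e/\delta).
$$

For an inlier, write $u_i=f(x_i)-f_*(x_i)$ and $g_i=g_f(x_i)$. Its loss changes by at most $-\eta X_i+2\eta\delta^2$, where

$$
X_i=\delta(\xi_i-u_i)g_i-N^{-2}(|u_i|+|\xi_i|).
$$

Thus Lemma 1 applies with

$$
\Psi=L-\eta\sum_iX_i+C\big(\kappa+N\delta^2+\delta k\log(e/\delta)\big).
$$

It states that $\langle e^{L-\Psi}\rangle\le2$. By Jensen's inequality, $\kappa\le N\delta^2$, and $\delta\ge\varepsilon$,

$$
\eta\sum_i\langle X_i\rangle\le CN\delta\big(\delta+\psi(\varepsilon)\big). \tag{10}
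$$

Now fix everything except $\xi_i$. The posterior is a fixed measure $\nu$ reweighted by $e^{\eta(\xi_iu_i-u_i^2/2)}$. Therefore

$$
\Big|\frac{\partial}{\partial\xi_i}\langle g_i\rangle\Big|=\eta|\operatorname{Cov}(u_i,g_i)|\le2\eta\langle|u_i|\rangle .
$$

The right-hand side grows at most linearly in $|\xi_i|$, because

$$
\tfrac\eta2\langle(u_i-\xi_i)^2\rangle\le-\log\langle e^{-\eta(u_i-\xi_i)^2/2}\rangle_\nu=O_\nu(1+\xi_i^2).
$$

Gaussian integration by parts is thus valid, and gives

$$
\mathbb E_{\xi_i}[\xi_i\langle g_i\rangle]\ge-2\eta\,\mathbb E_{\xi_i}\langle|u_i|\rangle .
$$

Let $\alpha_i=|f_0(x_i)-f_*(x_i)|$. We have $-u_ig_i\ge|u_i|-2\alpha_i-\delta$ and $N^{-2}\le(1-2\eta)\delta/2$. Hence

$$
\mathbb E_{\xi_i}\langle X_i\rangle\ge\tfrac12(1-2\eta)\delta\,\mathbb E_{\xi_i}\langle|u_i|\rangle-2\delta\alpha_i-2\delta^2 .
$$

Each $\langle X_i\rangle$ is bounded below by an integrable variable, so we may take expectations in (10). By exchangeability of the inliers,

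$$
\mathbb E\langle|u_{m+1}|\rangle\le\frac{C}{\eta(1-2\eta)}\big(\psi(\varepsilon)+\alpha+\delta\big). \tag{11}
$$

### D.5 Bound at a new input

Apply (2) with $\nu=\Pi_N$, with $z$ the fresh inlier, and with $G=\min(|f(x)-f_*(x)|,1)$. Then $\nu^z$ is the posterior of Section D.4, and $D_P(f)\le\mathbb E_xG$. Therefore

$$
\mathbb E\langle D_P\rangle_{\Pi_N}\le\mathbb E\langle|u_{m+1}|\rangle_{\nu^z}+4\,\mathbb E\langle H\rangle_{\Pi_N}.
$$

Inequalities (9) and (11) complete the proof. ∎

## E Proof of Theorem 3

Let $z_i$ be the original points and $z_i'$ the observed ones. We use Section C.1 with $P$ in place of $Q$. Put $\alpha=D_P(f_0)$, $I=D_{\rm KL}(\hat q\|\Pi)$, and $\delta=\sqrt{\kappa/(\eta N)}$. We may assume $\delta\le1$.

**Appending a block.** Append to $\hat q$ the block of Lemma 4 with $\lambda=1/N$. The result belongs to $\mathcal Q$, and its KL term is larger by at most $C\kappa$. Near-optimality of $\hat q$ and (3) give

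$$
\eta\sum_i\big(\delta\langle(g-m)(z_i')\rangle_{\hat q}-\delta^2/2\big)\le C\kappa .
$$

Since $|g-m|\le2$, it follows that $\frac1N\sum_i\langle(g-m)(z_i)\rangle_{\hat q}\le4\varepsilon+C\delta$.

We now use the change-of-measure inequality $\langle Y\rangle_{\hat q}\le I+\log\langle e^Y\rangle_\Pi$. Together with Hoeffding's lemma, it gives, for every $u>0$,

$$
\mathbb E\Big\langle\mathbb E_z(g-m)-\frac1N\sum_i(g-m)(z_i)\Big\rangle_{\hat q}\le\frac{\mathbb EI}{u}+\frac{2u}{N}.
$$

Optimizing $u$ and using (4), we obtain

$$
\mathbb E\langle D_P\rangle_{\hat q}\le C\Big(\alpha+\varepsilon+\delta+\sqrt{\mathbb EI/N}\Big). \tag{12}
$$

**Bounding the KL term.** Apply Lemma 4 to $f\equiv0$ with $\lambda=1-1/N$. This gives a one-block member of $\mathcal Q$. Call the associated density $p_\flat$. It satisfies $p_\flat\ge e^{-2}N^{-2}$, and its total variation error is at most $\alpha'=\alpha+1/N$. Define

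$$
\Phi_f=\log\frac{1+p_f/p_\flat}{2}\in[-\log2,\ C\log N].
$$

Compare $\hat q$ with the one-block distribution. Since $\log(p_f/p_\flat)\le2\Phi_f$,

$$
I\le C\kappa+2\eta\sum_i\langle\Phi(z_i)\rangle_{\hat q}+C\eta\varepsilon N\log N .
$$

In particular, $I$ is bounded.

Let $w=\min(1,p_\flat/p_*)$, so that $\mathbb E_z(1-w)\le\alpha'$. We have $\Phi_f\le w\Phi_f+C(1-w)\log N$. By convexity,

$$
\mathbb E_ze^{w\Phi_f}\le\mathbb E_z[we^{\Phi_f}+1-w]\le1+\alpha' .
$$

The change-of-measure inequality therefore gives

$$
\mathbb E\sum_i\langle\Phi(z_i)\rangle_{\hat q}\le\mathbb EI+CN\alpha'\log N .
$$

As $2\eta\le1/2$, we conclude that $\mathbb EI\le C\kappa+C\eta N(\alpha+\varepsilon)\log N$. Substitute this into (12) and use $2\sqrt{(\alpha+\varepsilon)\eta\log N}\le\alpha+\varepsilon+\eta\log N$. ∎

## F Proof of Theorem 4

Let $m=\lfloor N^{1/3}\rfloor$, $h=N^{-3/4}$, and $A=N^{1/20}$. For $1\le j\le m$, the points

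$$
x_{j,t}=\big(j/m,\ (j/m)^2+th\big),\qquad 0\le t\le A,
$$

form a vertical segment, which we call column $j$.

Under $P_N$, the input is uniform on the points $x_{j,t}$ with $t\in\{0,1\}$, and the label has logit $t$. Under $R_N$, the input is uniform on the points $x_{j,A}$, and the label is $0$. By the Chernoff bound, with probability tending to one every column receives at least $\varepsilon_NN/(2m)$ outliers. We work on this event when studying the shallow posterior.

**The deep posterior.** Let $\varphi$ be the piecewise linear interpolant of $u^2$ at the points $j/m$. At an input $(u,u')$, the clean logit is $(u'-\varphi(u))/h$. This is a one-hidden-layer function. It is also a reference network with $O(m)$ parameters and $O(\log N)$ layers. Theorem 1 gives the error $O(\varepsilon_N+N^{-1/3}(\log N)^{O(1)})=O(\varepsilon_N)$.

**The shallow posterior.** Let $M(f)=\sum_j|a_j|\|v_j\|$. This is at most half the squared parameter norm, which has a finite exponential moment under the prior. Hence the prior mass of $\{M>u\}$ is at most $Ce^{-u/C}$.

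The prior gives fixed positive mass to networks with $|f|\le1$ on $[0,2]^2$, so $Z\ge e^{-2\eta N}/C$. Since the likelihood is at most one, for a large enough constant $C_1$ the posterior mass of

$$
\{M>C_1N\}\cup\{L\ge3\eta N\}
$$

tends to zero. It remains to show that, for large $N$, every $f$ with $D_{P_N}(f)\le1/100$ belongs to this set.

A nonvertical line meets at most two columns. Otherwise, its height above the parabola at the middle one of three columns would be at least $m^{-2}$, which exceeds $Ah$ for large $N$. A ReLU unit with a vertical kink is constant on each column. Hence every unit is affine on all but at most two columns. Writing

$$
\Delta_j=f(x_{j,A})-f(x_{j,0})-A\big(f(x_{j,1})-f(x_{j,0})\big),
$$

we obtain $\sum_j|\Delta_j|\le4M(f)Ah$. If $M(f)\le C_1N$, this is $o(mA)$. Thus $|\Delta_j|\le A/8$ for all but $o(m)$ columns.

An error larger than $1/4$ in a logit equal to $0$ or $1$ changes the label probability by more than $0.04$. So $D_{P_N}(f)\le1/100$ implies that at least half of the columns satisfy

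$$
|f(x_{j,0})|\le1/4\quad\text{and}\quad|f(x_{j,1})-1|\le1/4 .
$$

For large $N$, at least $m/3$ columns therefore have $f(x_{j,A})\ge A/4$. Each outlier in these columns has negative log-likelihood at least $A/4$. Consequently,

$$
L(f)\ge\eta N\varepsilon_NA/24=\eta N^{1+1/40}/24,
$$

which exceeds $3\eta N$ for large $N$. ∎
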